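# Parallel complexity of $k$-core on graphs without large independent sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-core of a graph is what remains after repeatedly deleting vertices of degree less than $k$. Computing it is P-complete, although Couto and Fernandes recently placed the problem in para-NC$^{2+\epsilon}$ when parameterized by treewidth. We ask whether the deletion process can be inherently sequential in a graph that is dense everywhere, and show that it cannot. With $k$ part of the input, the problem is in para-NC$^{2+\epsilon}$ when parameterized by the independence number alone. We then classify it on $H$-free graphs for every fixed graph $H$. It is in NC if $H$ is an induced subgraph of some $P_4+sP_1$, and it is P-complete otherwise. In the hard cases, the parameter $k$ restores parallel tractability when $H$ is a linear forest, while for all other $H$ a fixed value of $k$ is already P-complete. The algorithms allow a different degree requirement at each vertex.

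**Keywords:** core decomposition · parameterized complexity · parallel algorithms · independence number · $H$-free graphs

## 1 Introduction

The *$k$-core* of a graph is obtained by *peeling*: while some vertex has degree less than $k$, delete it. Peeling takes linear time, but it appears to be inherently sequential. Anderson and Mayr [1] proved that membership in the $k$-core is P-complete, already for $k=3$ and maximum degree 4.

Couto and Fernandes [4] began a search for the graph parameters responsible for this. Their parallel algorithms rest on two facts: small separators permit dynamic programming, and a clique with more than $k$ vertices lies entirely in the $k$-core. Thus a dense region helps them when it is too large to be peeled. We ask whether density also helps in the region that *is* being peeled.

> Can peeling be inherently sequential in a graph with no large independent set?

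Such graphs can certainly peel slowly. Take disjoint cliques $W$ and $\{u_1,\dots,u_k\}$ with $|W|=k+1$, and join $u_i$ to $i-1$ vertices of $W$. The independence number is at most 2, but the vertices $u_i$ become deletable one at a time, so peeling needs linearly many rounds. In general, the edges between two cliques can form any bipartite graph, so separators are of little use either.

### 1.1 Contributions

We answer the question in the negative. If the independence number $\alpha(G)$ is at most $a$, then the $k$-core of an $n$-vertex graph $G$ is computed by circuits of depth $f(a)\lg^2 n$ and size $f(a)\,n^{O(1)}$, for every $k$. Neither exponent depends on $a$. To our knowledge, no NC algorithm was known even for graphs covered by two cliques.

Bounding $\alpha(G)$ amounts to forbidding an edgeless induced subgraph. We go on to determine what happens when any one induced subgraph $H$ is forbidden. Table 1 lists the results, where $\mathrm p_\alpha$-$k$-CORE denotes the problem parameterized by $\alpha(G)$.

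| Problem | Upper bound | Lower bound |
|---|---|---|
| $\mathrm p_\alpha$-$k$-CORE | para-NC$^{2+\epsilon}$ (Cor. 11) | – |
| $H$-free, $H$ an induced subgraph of $P_4+sP_1$ | NC$^{s+3}$ (Thm. 14) | – |
| $H$-free, $H$ any other linear forest | para-NC$^{1+\epsilon}$ with parameter $k$ (Prop. 15) | P-hard for unbounded $k$ (Cor. 17) |
| $H$-free, $H$ not a linear forest | P | P-hard for a fixed $k$ (Cor. 17) |

**Table 1.** Our bounds. The graph $H$ is fixed, and $k$ is part of the input unless stated otherwise.

### 1.2 Related work

*Parallel $k$-core.* The closest work is [4]. It gives para-NC$^{2+\epsilon}$ for the parameter treewidth, para-NC$^3$ for the parameter $k$ on chordal graphs, and NC$^3$ on interval graphs with $k=O(\lg n)$. In these cases $k$ is either small or may be assumed to be small. In graphs of bounded independence number, the degeneracy is linear in $n$. On general graphs, a $(2+\epsilon)$-approximation of the degeneracy is in NC, while a $(2-\epsilon)$-approximation is P-hard [1]. Blin et al. [3] prove related distributed lower bounds.

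*Threshold processes.* Peeling is an instance of bootstrap percolation. Parallel algorithms for such processes are known under sparsity assumptions: for the strict majority rule on graphs of maximum degree 4 [12], and for freezing networks of bounded degree and treewidth [13].

*Techniques.* Lemma 5 is a form of the weak regularity lemma of Frieze and Kannan [9], and we include a proof to obtain the circuit bounds. The shrinking of candidate sets in Lemma 6 is inspired by the container method [15]. Algorithm 1 owes its outline to the search for Tarski fixed points by recursion on the dimension [5], with $\alpha(G)$ playing the role of the dimension. Lemma 12 borrows the idea of scaling from network optimization [10]. The division of $H$ into cycles, claws and linear forests is standard [16].

*Organization.* Section 2 sets up the notation. Section 3 treats the independence number, and Section 4 gives the algorithms for $H$-free graphs. Section 5 proves the hardness results and completes the classification, and Section 6 lists open problems.

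## 2 Preliminaries

The input graph has $n$ vertices. We write $N[v]$ for the closed neighborhood of $v$, and $d_S(v)$ for the number of neighbors of $v$ in a set $S$. A graph is *$H$-free* if it has no induced copy of $H$. The path on $t$ vertices is $P_t$, the sign $+$ denotes disjoint union, and $sH$ consists of $s$ disjoint copies of $H$. A *linear forest* is a disjoint union of paths, and a *cograph* is a $P_4$-free graph. An instance of $k$-CORE consists of $G$, $k$ and a vertex $u$, and asks whether $u$ is in the $k$-core of $G$.

*Parallel classes.* Circuits are uniform and have bounded fan-in. As in [4, 7], para-NC$^i$ contains the problems with parameter $\kappa$ that have circuits of depth $O(f(\kappa)+\lg^i n)$ and size $f(\kappa)\,n^{O(1)}$. The letter $f$ always denotes some computable function. Depth $f(\kappa)\lg^i n$ suffices for para-NC$^{i+\epsilon}$, for every $\epsilon>0$, because
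$$f(\kappa)\lg^i n\le f(\kappa)^{1+i/\epsilon}+\lg^{i+\epsilon}n .$$
The circuit may depend on the value of the parameter. Ours need only an upper bound $a$ on $\alpha(G)$, which they do not verify. All PRAMs are CRCW.

**Lemma 1** (see [17, Theorem 2.56]). *A problem solvable in $O(\lg^i n)$ time on a PRAM with polynomially many processors is in NC$^{i+1}$.*

*Thresholds.* Our recursions need a separate degree requirement at each vertex, so we extend the deletion orders of [4].

**Definition 2.** An *instance* is a pair $(G,\theta)$ with $\theta\colon V(G)\to\mathbb Z$. A *deletion order* is a sequence of distinct vertices in which each $v$ is preceded by at least $\theta(v)$ of its neighbors. A set $S$ is *closed* if $d_S(v)<\theta(v)$ for all $v\notin S$. The *residual instance* of a set $X$ is $(G-X,\ \theta-d_X)$.

Replacing thresholds below $0$ by $0$, and thresholds above $n$ by $n$, changes neither the deletion orders nor the closed sets. The next lemma is folklore.

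**Lemma 3.** *All maximal deletion orders have the same vertex set $D=D(G,\theta)$. This set is closed and is contained in every closed set. If $X\subseteq D$, then the corresponding set for the residual instance of $X$ is $D\setminus X$.*

*Proof.* A closed set contains every deletion order, since a first vertex outside it would violate closedness. The vertex set of a maximal deletion order is closed. This gives the first two claims. For the third, removing $X$ from a maximal deletion order leaves a deletion order of the residual instance, and its vertex set $D\setminus X$ is closed there. ∎

Lowering thresholds can only enlarge $D$. For $\theta(v)=d_G(v)-k+1$, the set $D$ is the complement of the $k$-core.

## 3 Parameterization by independence number

Throughout this section, $\alpha(G)\le a$ and $D=D(G,\theta)$. A set $X$ is *$e$-good* if $X\subseteq D$ and $|D\setminus X|\le e$. A computation is *elementary* if it has depth $f(a)\lg n$ and size $f(a)\,n^{O(1)}$, with an absolute constant in the exponent. Counting, selection, and arithmetic on numbers of $f(a)\lg n$ bits are elementary.

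The algorithm has two ingredients. The first produces a list of candidates that contains a good approximation of $D$. The second shortens the list, using calls on graphs of smaller independence number.

Both depend on the following observation: most deleted vertices end up far above their thresholds, so an approximate solution can be cleaned of its false positives. For an integer $t\ge0$, let
$$\Phi_t(S)=\{v\in V(G) : d_S(v)\ge\theta(v)+t\}.$$

**Lemma 4.** *Let $R$ be the vertex set of a deletion order and let $t\ge 0$ be an integer.*

1. *At most $at$ vertices $v\in R$ satisfy $d_R(v)<\theta(v)+t$.*
2. *If $|S\setminus D|\le t$ and $|R\setminus S|\le t$, then $\Phi_t(S)\subseteq D$ and $|R\setminus\Phi_t(S)|\le 2at$.*

*Proof.* (1) Each such vertex has fewer than $t$ later neighbors in the order. Greedy coloring in reverse order partitions these vertices into $t$ independent sets.

(2) If $v\in\Phi_t(S)$, then $d_D(v)\ge d_S(v)-t\ge\theta(v)$, so $v\in D$ because $D$ is closed. If $v\in R\setminus\Phi_t(S)$, then $d_R(v)\le d_S(v)+t<\theta(v)+2t$, and (1) applies. ∎

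### 3.1 Listing candidates

We first show how to guess approximate degrees into an unknown set.

**Lemma 5.** *Let $q$ be a positive integer computable from $a$, and let $U$ be a set of $m\ge1$ vertices. An elementary computation produces a list of at most $f(a)$ functions $g\colon U\to\mathbb Q$ with the following property. For each $R\subseteq U$, some listed $g$ satisfies $|g(v)-d_R(v)|\le m/q$ for all but at most $m/q$ vertices $v\in U$.*

*Proof.* Let $A$ be the adjacency matrix of $G[U]$ and let $\gamma=1/(16q^6)$. We grow a set $S\subseteq U$, initially empty. Partition $U$ into classes according to the neighborhood in $S$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each class, and put $M=(I-\Pi)A$. While some column $M_u$ satisfies $\|M^{\mathsf T}M_u\|^2>\gamma m^3$, add one such $u$ to $S$.

After this addition, the range of the new projection $\Pi'$ contains the old range and the column $A_u$. Hence it contains $M_u$, and the new matrix is $(I-\Pi')M$. Since $\|M_u\|^2\le m$, the squared Frobenius norm drops by
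$$\|\Pi'M\|_F^2\ \ge\ \|M^{\mathsf T}M_u\|^2/\|M_u\|^2\ >\ \gamma m^2 .$$
It starts at no more than $m^2$, so there are at most $1/\gamma$ steps and at most $2^{1/\gamma}$ classes. Each step is elementary, since the product of the class sizes is a common denominator for $M$.

At the end, $\|M^{\mathsf T}M\|_F^2\le\gamma m^4$. Thus $\|M\mathbf 1_R\|^2\le\sqrt\gamma\,m^3=m^3/(4q^3)$, and at most $m/q$ entries of $M\mathbf 1_R$ exceed $m/(2q)$ in absolute value. Now $d_R=\Pi A\mathbf 1_R+M\mathbf 1_R$ on $U$, and the first term is constant on each class, with values between $0$ and $m$. It therefore suffices to list all functions that are constant on each class and take values in $\{0,m/q,2m/q,\dots,m\}$. ∎

The errors in Lemma 5 are proportional to $|U|$, while $D$ may be much smaller than $G$. We therefore need a small set $U$ that contains most of the first deleted vertices. The vertices of low threshold are a natural choice. If there are too many of them, then most lie outside $D$, and we can use them to reduce the independence number.

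**Lemma 6.** *There is a constant $\delta=\delta(a)>0$ such that, given $(G,\theta)$ and an integer $1\le r\le n$, an elementary computation produces a list of at most $f(a)$ sets. If $|D|\le r$, one of them is $(1-\delta)r$-good.*

*Proof.* Put
$$b=23a^3,\qquad \delta=\frac1{4b^{a+1}},\qquad t_j=\lfloor2\delta r\rfloor\, b^j\quad(j\ge0).$$
The list always includes $\{v:\theta(v)\le0\}$. This is a subset of $D$, and it is nonempty if $D$ is. It suffices when $|D|\le r/2$, and also when $t_0=0$, since then $\delta r<1$. So assume that $r/2<|D|\le r$ and $t_0\ge1$. Then $t_0\ge\delta r$ and $bt_a\le r/2<|D|$.

*Finding $U$.* Start with $L_0=V(G)$. Given $L_i$, let
$$U_i=\{v\in L_i:\theta(v)<bt_i\}.$$
If $|U_i|\le2ar$, stop. Otherwise, continue with
$$L_{i+1}=\{v\in L_i: |N[v]\cap U_i|<|U_i|/a\}.$$
An independent subset of $L_{i+1}$ has at most $a$ vertices, so their closed neighborhoods do not cover $U_i$. It can thus be extended by a vertex of $U_i\subseteq L_i$. Hence $\alpha(G[L_{i+1}])<\alpha(G[L_i])$, and the process stops at some index $j\le a$. Write $U=U_j$ and $t=t_j$.

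We claim that few vertices of $D$ were discarded. Fix $i<j$. Each $v\in D\cap(L_i\setminus L_{i+1})$ has at least $|U_i|/a-r\ge|U_i|/(2a)$ neighbors in $U_i\setminus D$. Each vertex of $U_i\setminus D$ has fewer than $bt_i=t_{i+1}$ neighbors in $D$, because $D$ is closed. Counting edges gives $|D\cap(L_i\setminus L_{i+1})|\le2at_{i+1}$. Summing over $i<j$, we get $|D\setminus L_j|\le4at$.

Let $R$ consist of the first $bt$ vertices of a maximal deletion order. They all have threshold less than $bt$, so $R\cap L_j\subseteq U$ and
$$|R\setminus U|\le4at.$$
In particular, $U$ is nonempty.

*Guessing $R$.* Apply Lemma 5 to $U$ with $q=2a/\delta$, so that $|U|/q\le\delta r\le t$. For every listed $g$, put
$$S_g=\{v\in U:g(v)\ge\theta(v)+t\},$$
and add $\Phi_{11a^2t}(S_g)$ to our list. Note that the computation does not use $R$.

Choose $g$ with $|g(v)-d_{R\cap U}(v)|\le t$ for all $v\in U$ outside a set of at most $t$ exceptions. A non-exceptional $v\in S_g$ has $d_D(v)\ge d_{R\cap U}(v)\ge\theta(v)$, so it lies in $D$. Hence $|S_g\setminus D|\le t$.

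A non-exceptional $v\in(R\cap U)\setminus S_g$ has
$$d_R(v)\le g(v)+t+4at<\theta(v)+(4a+2)t.$$
By Lemma 4(1), there are at most $a(4a+2)t$ such vertices. Therefore
$$|R\setminus S_g|\le4at+t+a(4a+2)t\le11a^2t .$$
By Lemma 4(2), the set $X=\Phi_{11a^2t}(S_g)$ is contained in $D$, and $|X|\ge bt-22a^3t\ge t\ge\delta r$. So $X$ is $(1-\delta)r$-good. ∎

**Corollary 7.** *There is a computable nondecreasing positive integer $c(a)$ such that, for integers $B\ge2$ and $1\le r\le n$, a list of at most $B^{c(a)}$ sets can be computed in depth $f(a)\lg^2n$ and size $f(a)B^{c(a)}n^{O(1)}$. If $|D|\le r$, one of them is $\lfloor r/B\rfloor$-good.*

*Proof.* Let $r_0=r$ and $r_{i+1}=\lfloor(1-\delta)r_i\rfloor$. Start with the list $\{\varnothing\}$. In step $i$, apply Lemma 6 with bound $r_i$ to the residual instance of each listed set $X$, and replace $X$ by its unions with the resulting sets. By Lemma 3, a list with an $r_i$-good member becomes a list with an $r_{i+1}$-good member.

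Stop when $r_i\le r/B$. This takes $O(\delta^{-1}\min\{\lg B,\lg n\})$ steps, and each step multiplies the length of the list by a factor depending only on $a$. ∎

Taking $r=n$ and $B=n+1$ lists $D$ itself, and $D$ is then the smallest closed set in the list. This already gives NC$^2$ for each fixed $a$, but with size $n^{f(a)}$. It remains to remove $a$ from the exponent.

### 3.2 Discarding candidates

The next lemma shows that, of two candidates that are far from being nested, one can be refuted by solving an instance with smaller independence number.

**Lemma 8.** *Let $e\ge0$ be an integer, and let $X,X'\subseteq V(G)$ satisfy*
$$|X'\setminus X|>2ae\qquad\text{and}\qquad|X\setminus X'|>e. \tag{1}$$
*Put $Y=X'\setminus X$ and*
$$Z=\{v\notin X':d_{X'}(v)\ge\theta(v)\},\qquad L=\{v\notin X'\cup Z:d_Y(v)\le2e\},$$
$$T=D\big(G[L],\ \theta-d_{X'\cup Z}\big).$$
*Then $\alpha(G[L])\le a-1$. If $|Z|+|T|>e$, then $X'$ is not $e$-good. Otherwise, $X$ is not $e$-good.*

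*Proof.* An independent subset of $L$ has at most $2ae<|Y|$ neighbors in $Y$, so it can be extended by a vertex of $Y$. This proves the first claim.

Suppose that $X'$ is $e$-good. Since $D$ is closed, $Z\subseteq D$, and then $T\subseteq D$ by induction along a deletion order of $T$. Thus $Z$ and $T$ are disjoint subsets of $D\setminus X'$, and $|Z|+|T|\le e$.

Now suppose that $|Z|+|T|\le e$ and that $X$ is $e$-good. Put $S=X'\cup Z\cup T$. Since $|X\setminus X'|>e$, the set $S$ does not contain $X$, and so it does not contain $D$. Let $v$ be the first vertex outside $S$ in a maximal deletion order of $(G,\theta)$. Then $d_{S\cap D}(v)\ge\theta(v)$.

Because $T$ is closed in its own instance, $v\notin L$. Hence $d_Y(v)>2e$. Also $|Y\cap D|\le|D\setminus X|\le e$, so $v$ has more than $e$ neighbors in $X'\setminus D$. It follows that
$$d_{X'}(v)>d_{X'\cap D}(v)+e\ge d_{S\cap D}(v)\ge\theta(v).$$
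Thus $v\in Z\subseteq S$, a contradiction. ∎

After all these refutations, surviving candidates of similar size are close to each other, so we need only one candidate for each size range. Let $a_0\ge1$ be the bound on the independence number of the original input, and fix an integer $\beta\ge8a_0^2$.

**Algorithm 1.** SOLVE$(G,\theta,a,r)$, where $\alpha(G)\le a\le a_0$ and $0\le r\le n$.

1. If $a=0$ or $r=0$, return $\varnothing$ if all thresholds are positive, and return $\bot$ otherwise.
2. Set $e=\lfloor r/\beta^2\rfloor$. Compute the list of Corollary 7 with $B=\beta^2$, and drop the sets with more than $r$ vertices.
3. In parallel for all listed pairs $(X,X')$ satisfying (1), compute $Z$ and $L$ as in Lemma 8, and call SOLVE$(G[L],\ \theta-d_{X'\cup Z},\ a-1,\ e)$. If the call returns a set $T$ with $|Z|+|T|\le e$, mark $X$. Otherwise, mark $X'$.
4. Group the unmarked sets $X$ by the value of $\lfloor|X|/(e+1)\rfloor$, and choose one representative from each nonempty group.
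5. In parallel for all representatives $X'$, set $X''=\Phi_{4ae}(X')$, and call SOLVE$(G-X'',\ \theta-d_{X''},\ a,\ 8a^2e)$. If the call returns a set $T$, record $X''\cup T$.
6. If some recorded set has at most $r$ vertices, return a smallest one. Otherwise, return $\bot$.

**Proposition 9.** *Algorithm 1 returns $D$ if $|D|\le r$, and returns $\bot$ otherwise.*

*Proof.* Step 1 is correct, since $a=0$ means that $G$ has no vertices, and $D$ is empty exactly when all thresholds are positive. The last argument of every recursive call is at most $8a^2e\le r/\beta<r$. By induction on $r$ and Lemma 8, we may assume that these calls answer correctly.

Every recorded set is closed, because $T$ is closed in the residual instance of $X''$. So every recorded set contains $D$. It remains to show that $D$ is recorded when $|D|\le r$.

In that case the list has an $e$-good member $X$, and Lemma 8 shows that $X$ is never marked. Let $X'$ be the representative of its group. Then $|X|$ and $|X'|$ differ by at most $e$. Neither set is marked, so the pair $(X,X')$ violates (1). Either violation gives $|X'\setminus X|\le2ae$, since $|X\setminus X'|\le e$ implies $|X'\setminus X|\le2e$. Consequently,
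$$|X'\setminus D|\le2ae\qquad\text{and}\qquad|D\setminus X'|\le e+(2a+1)e\le4ae .$$
By Lemma 4(2) with $R=D$, the set $X''$ is $8a^2e$-good. By Lemma 3, its call in step 5 returns $D\setminus X''$, and $D$ is recorded. ∎

**Theorem 10.** *Given an instance $(G,\theta)$ with $\alpha(G)\le a_0$, the set $D(G,\theta)$ can be computed by uniform circuits of depth $f(a_0)\lg^2n$ and size $f(a_0)\,n^{O(1)}$. The exponent of $n$ is an absolute constant.*

*Proof.* Let $c=c(a_0)$ and $h=ca_0$. Run SOLVE$(G,\theta,a_0,n)$ with
$$\beta=\max\big\{8a_0^2,\ \lceil(n+1)^{1/h}\rceil\big\}.$$
Then $n<\beta^h\le(8a_0^2)^h(n+1)$. Each recursive call divides $r$ by at least $\beta$, so the recursion has depth at most $h$.

A call makes at most $\beta^{4c}$ calls in step 3. It makes at most $\beta^2$ calls in step 5, because $r/(e+1)<\beta^2$. Calls from step 3 decrease $a$, so each branch of the recursion contains at most $a_0$ of them. Hence there are at most $2^i\beta^{4ca_0+2i}$ calls at depth $i$, and the total number of calls is at most
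$$2^{h+1}\beta^{6h}\le f(a_0)\,n^6 .$$

Apart from its recursive calls, each call has depth $f(a_0)\lg^2n$ and size $f(a_0)\beta^{4c}n^{O(1)}$. Since $\beta^c\le\beta^h$, this gives the size bound. Each call runs two successive batches of parallel recursive calls, so the total depth is at most $2^{h+1}f(a_0)\lg^2n$.

Finally, pad every batch to its maximum length with dummy calls. The shape of the recursion then depends only on $n$ and $a_0$, and a call has an address of $f(a_0)+O(\lg n)$ bits. The circuits are therefore uniform. ∎

**Corollary 11.** *For every $\epsilon>0$, $\mathrm p_\alpha$-$k$-CORE is in para-NC$^{2+\epsilon}$. The same circuit bounds hold for computing the degeneracy and the full core decomposition. For each fixed bound on $\alpha(G)$, the problem $k$-CORE is in NC$^2$.*

*Proof.* Apply Theorem 10 with $\theta(v)=d_G(v)-k+1$, for all $0\le k<n$ in parallel. ∎

The anchored $k$-cores of [4] are also covered, by giving each anchor the threshold $n$.

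## 4 Scaling, and $H$-free graphs

Lemma 4 is of no use when there are large independent sets. We now give a second algorithm, which only needs the non-neighborhood of each vertex to be tractable. It lowers all thresholds until the instance is trivial, and then restores them by repeatedly halving the discount.

**Lemma 12.** *Suppose that, for every vertex $w$ of $G$, maximal deletion orders in induced subgraphs of $G-N[w]$ can be computed for arbitrary thresholds in time $\tau$ on $p$ processors. Then a maximal deletion order of any instance $(G,\theta)$ can be computed in time $O((\tau+\lg n)\lg n)$ on $np+n^{O(1)}$ processors.*

*Proof.* Assume $\theta\le n$ and let $D=D(G,\theta)$. An *$e$-order* is a deletion order of $(G,\theta-e)$ that includes all vertices of $D$. Any ordering of $V(G)$ is an $n$-order, and a $0$-order is a maximal deletion order of $(G,\theta)$. It suffices to turn an $e$-order $(w_1,\dots,w_m)$ with $e\ge1$ into an $e'$-order, where $e'=\lfloor e/2\rfloor$, in time $O(\tau+\lg n)$.

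For all $i$ in parallel, let $W_i=\{w_1,\dots,w_{i-1}\}$ and compute a maximal deletion order $\sigma_i$ of
$$\big(G-(N[w_i]\cup W_i),\ \ \theta-e'-d_{W_i}\big).$$
Let $S_i$ be the union of $W_i$ and the vertices of $\sigma_i$, and let
$$Z_i=\{v\notin S_i:d_{S_i}(v)\ge\theta(v)-e'\}.$$
By the maximality of $\sigma_i$, we have $Z_i\subseteq N[w_i]$. Call the index $i$ *stuck* if $|Z_i|\le e'$.

- If $i$ is stuck, every vertex $v\notin S_i\cup Z_i$ has fewer than $\theta(v)-e'+|Z_i|\le\theta(v)$ neighbors in $S_i\cup Z_i$. This set is closed for $\theta$, so it contains $D$.
- If $i$ is not stuck, then either $w_i\in Z_i$, or $w_i$ has at least $\theta(w_i)-e+e'+1\ge\theta(w_i)-e'$ neighbors in $W_i\cup Z_i$.

Let *block $i$* consist of $\sigma_i$, then $Z_i$ in any order, and then $w_i$ if $i$ is not stuck. Concatenate the blocks up to and including the first stuck one, or all blocks if none is stuck. Keep only the first occurrence of each vertex.

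For each block $i$ that is used, all of $W_i$ occurs in earlier blocks. Hence the result is a deletion order of $(G,\theta-e')$. It includes either $S_i\cup Z_i$ for a stuck index $i$ or all of $w_1,\dots,w_m$. In both cases it includes $D$. ∎

Starting from the graph with no vertices, Lemma 12 gives a short alternative algorithm for each fixed bound $\alpha(G)\le a$. It takes $O(\lg^{a+1}n)$ time on $n^{a+O(1)}$ processors, and it also produces a deletion order. We obtain a larger class by starting from cographs.

**Lemma 13.** *If $G$ is a cograph, a maximal deletion order of $(G,\theta)$ can be computed in $O(\lg^2n)$ time on polynomially many processors.*

*Proof.* Assume $\theta\le n$. A cograph has a *cotree*: a rooted tree with leaf set $V(G)$ in which the adjacency of two leaves is determined by the label of their lowest common ancestor. It can be computed within the stated bounds [14], and we make it binary.

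Split the cotree recursively into connected *pieces* by deleting one edge at a time, until single nodes remain. A *boundary edge* of a piece is a tree edge with exactly one end in it. If a piece has at most three boundary edges, delete an edge that leaves at least a quarter of its nodes on each side. If it has four, delete an edge that separates them two and two. Both kinds of edge exist because the maximum degree is 3. Every piece has at most four boundary edges, and there are $O(\lg n)$ levels, each computable in $O(\lg n)$ time.

Let $P$ be the set of vertices of $G$ in a piece. Divide $P$ into *classes* according to the neighborhood outside $P$. Each vertex of $P$ is adjacent to all or none of the leaves beyond a downward boundary edge. All vertices of $P$ have the same neighbors beyond the upward boundary edge, if there is one. So $P$ has at most 16 classes.

For each piece and each function $\eta\colon P\to\{0,\dots,n\}$ that is constant on its classes, we store a maximal deletion order of $(G[P],\theta-\eta)$. There are polynomially many entries, and we compute them from the bottom up. The entry for the whole tree with $\eta=0$ is the answer.

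Suppose that $P$ splits into $P'$ and $P''$, and fix $\eta$. Each class of $P'$ or $P''$ lies in a class of $P$. Between a class of $P'$ and a class of $P''$, either all or none of the edges are present.

Put $S_0=\varnothing$. Let $S_{i+1}$ be the union of the vertex sets of two stored orders: the one for $P'$ with offset $\eta+d_{S_i\cap P''}$, and the one for $P''$ with offset $\eta+d_{S_i\cap P'}$. Offsets above $n$ may be replaced by $n$. By monotonicity, $S_0\subseteq S_1\subseteq\cdots$. Therefore $S_{n+1}=S_n$, and this set is closed in $(G[P],\theta-\eta)$. Concatenating the orders used and keeping first occurrences gives a maximal deletion order.

The two offsets depend only on the *profile* of $S_i$, that is, the number of its vertices in each of the at most 32 classes of $P'$ and $P''$. So the profile of $S_{i+1}$ is a function of the profile of $S_i$. There are polynomially many profiles, and pointer jumping finds the whole sequence in $O(\lg n)$ time. ∎

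**Theorem 14.** *For each fixed $s\ge0$, a maximal deletion order in a $(P_4+sP_1)$-free graph can be computed, for arbitrary thresholds, in $O(\lg^{s+2}n)$ time on polynomially many processors. In particular, $k$-CORE on these graphs is in NC$^{s+3}$.*

*Proof.* The case $s=0$ is Lemma 13. If $s\ge1$ and $G$ is $(P_4+sP_1)$-free, then every $G-N[w]$ is $(P_4+(s-1)P_1)$-free. Apply Lemma 12 inductively, and then Lemma 1. ∎

When $k$ is a parameter, every linear forest can be handled by ordinary peeling. We use a theorem of Galvin, Rival and Sands [11], see also [2]. For all $k,t\ge1$ there is a computable $\rho(k,t)$ such that every graph with a path on $\rho(k,t)$ vertices contains an induced $P_t$ or a $K_{k,k}$ subgraph.

**Proposition 15.** *For each linear forest $H$ and each $\epsilon>0$, $k$-CORE on $H$-free graphs is in para-NC$^{1+\epsilon}$ when parameterized by $k$.*

*Proof.* We may assume $k\ge1$. The graph $H$ is an induced subgraph of some $P_t$, so $G$ is $P_t$-free. Peel in rounds, deleting all vertices of degree less than $k$ at once. A vertex deleted in round $i>1$ has a neighbor deleted in round $i-1$. Thus $\ell$ nonempty rounds yield a path on $\ell$ deleted vertices.

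The deleted vertices span no $K_{k,k}$, as such a subgraph would lie in the $k$-core. Hence $\ell<\rho(k,t)$. Each round has depth $O(\lg n)$. ∎

## 5 Lower bounds

We now show that no other forbidden induced subgraph gives an NC algorithm, unless NC = P. All reductions start from 3-CORE on graphs of maximum degree 4, which is P-complete under NC reductions ([1], see also [4]).

**Theorem 16.** *The problem $k$-CORE is P-complete in each of the following cases:*

1. *$k=3$ and the graph has no cycle of length at most $\ell$, for any fixed $\ell\ge3$;*
2. *$k=14$ and the graph is a line graph;*
3. *$k$ is part of the input, the graph is $2P_2$-free, and its vertex set is the union of two cliques and an independent set.*

*Proof.* Let $G$ have maximum degree at most 4, and let $u$ be the queried vertex. Put $\theta(v)=\max\{0,d_G(v)-2\}$, so that $D(G,\theta)$ is the complement of the 3-core. Each construction below is local and is computable in NC.

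(1) Fix a cubic graph with no cycle of length at most $\ell$; one exists by [8]. Subdivide every edge of $G$ with $\ell$ new vertices, and join each of them by one edge to its own copy of the cubic graph. The result has no cycle of length at most $\ell$.

All copies lie in the 3-core. The subdividing vertices have degree 3, so a subdivided edge survives exactly when both of its ends do. Hence the new 3-core and the old one contain the same vertices of $G$.

(2) To *pad* a vertex, join it to the center of a new star with 14 leaves. The 15 edges at that center form a clique in the line graph, so they lie in its 14-core.

Build a graph $F$ from $G$ as follows. Pad each $v\in V(G)$ exactly $4-d_G(v)$ times. Add seven edges from $v$ to new vertices, called the *petals* of $v$, and pad each of these new vertices $3+\theta(v)$ times. Then $v$ has degree 11 in $F$.

In the line graph of $F$ with $k=14$, only edges of $G$ and petals can be deleted. An edge of $G$ has degree 20, and so has threshold 7. A petal of $v$ has degree $13+\theta(v)$, and so has threshold $\theta(v)$.

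Given a deletion order of $(G,\theta)$, replace each $v$ by its seven petals, followed by the edges of $G$ at $v$ that are not yet listed. This is a deletion order in the line graph.

Conversely, take a deletion order in the line graph. An edge of $G$ meets at most six other edges of $G$, so it is preceded by a petal of one of its ends. The first petal of $v$ is preceded by at least $\theta(v)$ edges $vw$ of $G$, and each of these is preceded by a petal of $w$. Ordering vertices by their first petals thus gives a deletion order of $(G,\theta)$. So $u$ is in the 3-core of $G$ if and only if its petals are in the 14-core of the line graph.

(3) First build $G_1$ by making $V(G)$ a clique and adding, for each edge $vw$ of $G$, $n$ new vertices adjacent only to $v$ and $w$. Let $\theta_1=n\theta$ on $V(G)$ and $\theta_1=1$ on the new vertices.

A deletion order of $(G,\theta)$ becomes one of $(G_1,\theta_1)$ if each vertex is followed by its new neighbors that are not yet listed. Conversely, consider $v\in V(G)$ in a deletion order of $(G_1,\theta_1)$. It has fewer than $n$ neighbors in $V(G)$, so it is preceded by new neighbors from at least $\theta(v)$ distinct edges $vw$. Each of these is preceded by the corresponding $w$. Hence
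$$D(G_1,\theta_1)\cap V(G)=D(G,\theta).$$

It remains to realize $\theta_1$ by a single $k$. For each $x\in V(G_1)$, take a new set $W_x$ of $d_{G_1}(x)+2-\theta_1(x)\ge2$ vertices. Make the disjoint union $W$ of these sets a clique, join each $x$ to $W\setminus W_x$, and set $k=|W|-1$. The clique $W$ lies in the $k$-core, and the threshold of $x$ is
$$d_{G_1}(x)+|W|-|W_x|-k+1=\theta_1(x).$$
So $u$ is in the $k$-core of this graph if and only if it is in the 3-core of $G$.

Each vertex of $W$ has just one non-neighbor, so it lies in no induced $2P_2$. The graph $G_1$ is the union of a clique and an independent set, so it has no induced $2P_2$ either. ∎

**Corollary 17.** *Let $H$ be a fixed graph, and consider $k$-CORE on $H$-free graphs.*

1. *If $H$ is an induced subgraph of $P_4+sP_1$ for some $s$, the problem is in NC.*
2. *If $H$ is any other linear forest, the problem is P-complete, but it is in para-NC$^{1+\epsilon}$ when parameterized by $k$.*
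3. *If $H$ is not a linear forest, the problem is P-complete for $k=3$ or for $k=14$.*

*Proof.* Case 1 follows from Theorem 14. In case 2, $H$ has two components with edges or a component with at least five vertices. Either way it contains an induced $2P_2$, so Theorem 16(3) and Proposition 15 apply.

In case 3, if $H$ has a cycle, use Theorem 16(1) with $\ell=|V(H)|$. Otherwise $H$ is a forest with a vertex of degree at least 3, and so it contains an induced $K_{1,3}$. Line graphs are $K_{1,3}$-free, and Theorem 16(2) applies. ∎

## 6 Conclusion

Treewidth and independence number each place $k$-CORE in para-NC$^{2+\epsilon}$, although they describe opposite kinds of graph. The two conditions cannot simply be mixed. By Theorem 16(3), the problem is P-complete on graphs that split into a part of independence number at most 2 and a part of treewidth 0.

The function $f$ in Theorem 10 grows very quickly because of Lemma 5, and we have not tried to optimize it. Is there an algorithm with parallel time polynomial in $\alpha(G)$ and $\lg n$, on polynomially many processors? Is $\mathrm p_\alpha$-$k$-CORE in para-L? Finally, both exponents in Theorem 14 grow with $s$, and we do not know whether $k$-CORE on $(P_4+sP_1)$-free graphs is in para-NC with parameter $s$.
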